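\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}\newcommand{\ba}{\mathbf a}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bcs}{\ensuremath{\mathsf{1bCSbinary}}}
\newcommand{\logreg}{\ensuremath{\mathsf{LogisticRegression}}}
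\newcommand{\spl}{\ensuremath{\mathsf{SparseLinearReg}}}
\newcommand{\mmse}{\mathsf{MMSE}_{\le D}}
\newcommand{\mlin}{m_{\mathsf{lin}}}
\newcommand{\mloc}{m_{\mathsf{loc}}}
\newcommand{\minf}{m_{\mathsf{inf}}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Computational Thresholds for Sparse Recovery\\ from Generalized Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the leading constant, how many Gaussian measurements low-degree estimators need to recover a $k$-sparse binary vector in $\R^n$ through a general output channel. The threshold is $2k\ln(n/k)/\kappa$, where $\kappa$ is the fraction of the variance of the channel input that the output explains. Above it, the linear estimator of Plan, Vershynin and Yudovina finds almost all of the support. Below it, for $k=n^\theta$ and every $\theta\in(0,1)$, polynomials of degree $n^{\Omega(1)}$ in the sensing matrix do asymptotically no better than the zero estimator, even if they depend arbitrarily on the outputs. The lower bound is unconditional and needs no noise or regularity in the channel.

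Mazumdar and Sangwan showed that one bit compressed sensing and logistic regression have no statistical-computational gap in the order of the sample complexity. We show that both have a gap in the constant. At low noise, exact recovery is possible from $k\log_2(n/k)$ measurements, whereas the low-degree threshold is $\pi k\ln(n/k)$, which a polynomial time algorithm attains. At constant signal-to-noise ratio, the gap for exact recovery closes at an explicit critical value of $\theta$. For non-binary signals, we bound the error of low-degree estimators from below by an explicit curve, and attain that curve in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}
A generalized linear measurement is a noisy and possibly nonlinear reading of one projection of a signal. Let $\bx\in\{0,1\}^n$ be uniform among the vectors with $k$ ones, let $\bA\in\R^{m\times n}$ have iid $\cN(0,1)$ entries, and put $\bu=\bx/\sqrt k$ and $\bz=\bA\bu$. The decoder sees $\bA$ and conditionally independent outputs
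\[
y_i\sim W(\cdot\mid z_i),\qquad i=1,\dots,m .
\]
The channel $W$ is known, takes values in any standard Borel space, and may depend on $n$. We write $(Z,Y)$ for one input-output pair, so $Z\sim\cN(0,1)$. With $Z'$ an independent standard Gaussian, the three main examples are
\begin{align*}
\spl:&\quad Y=\sqrt k\,Z+\sigma Z',\\
\bcs:&\quad Y=\sign(\sqrt k\,Z+\sigma Z'),\\
\logreg:&\quad Y\in\{-1,1\},\quad \Prob(Y=1\mid Z)=(1+e^{-\beta\sqrt kZ})^{-1}.
\end{align*}

Mazumdar and Sangwan \cite{MS} analyzed the linear estimator of \cite{PVY}, which keeps the $k$ columns most correlated with $\by$. It recovers $\bx$ from $O((k+\sigma^2)\log n)$ measurements in the first two models and from $O((k+\beta^{-2})\log n)$ in the third. For the two binary channels this matches Fano's bound up to a constant factor when $k\le n^{1-\Omega(1)}$. They concluded that these two problems have no statistical-computational gap, unlike \spl, for which Gamarnik and Zadik \cite{GZ} conjectured one.

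Since the orders agree, the cost of efficient decoding is decided by the leading constant. Can an efficient algorithm extract the full information content of a one bit measurement? Can it find a constant fraction of the support with fewer measurements than the linear estimator needs?

We study these questions in the low-degree model \cite{SW22}. A \emph{degree-$D$ estimator} is a measurable map $F(\bA,\by)\in\R^n$ which, for each fixed $\by$, is a polynomial of degree at most $D$ in the entries of $\bA$. Its dependence on $\by$ is unrestricted. Define
\[
\mmse=\inf_{F\text{ of degree }D}\E\|F(\bA,\by)-\bu\|^2 .
\]
The zero estimator has error $1$. The threshold turns out to depend on the channel through a single number $\kappa$:
\begin{equation}\label{eq:kappa}
\tau(y)=\E[Z\mid Y=y],\qquad \kappa=\E[\tau(Y)^2],\qquad \mlin=\frac{2k\ln(n/k)}{\kappa}.
\end{equation}

\paragraph{Our contributions.}
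\begin{itemize}
\item Our main result is that low-degree estimators recover a vanishing fraction of the signal below $\mlin$ (Theorem~\ref{thm:lower}). The linear estimator recovers almost all of it above $\mlin$ (Theorem~\ref{thm:alg}). It is therefore optimal in the low-degree model, including the constant.
\item We locate the information theoretic threshold for exact recovery and give an efficient exact decoder (Theorem~\ref{thm:exact}). This shows precisely when a gap is present (Corollary~\ref{cor:gap}). For \bcs\ and \logreg\ at low noise, the gap is a factor of $\pi\ln2\approx2.18$ at every sparsity exponent.
\item For \spl, the threshold is $2(k+\sigma^2)\ln(n/k)$ (Corollary~\ref{cor:models}). This proves a sharp low-degree form of the conjecture of \cite{GZ} for the recovery problem itself.
\item For an arbitrary distribution of nonzero entries, we give a lower bound on $\mmse$ and a polynomial time algorithm that attains it (Theorem~\ref{thm:amp}).
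\end{itemize}

\subsection{Discussion of results and related works}
\paragraph{Intuition for the lower bound.} Given $\by$, a support column has mean $\bm\tau/\sqrt k$, where $\tau_i=\tau(y_i)$, and every other column has mean zero. Below $\mlin$, almost every support column has many non-support columns whose correlation with $\bm\tau$ is as large as its own. We turn this into an exact statement. After suitable side information is revealed, each support column is hidden uniformly in its own block of columns, and all columns of a block have the same known mean. Subtracting the means leaves a problem with no first order signal. In that problem $m$ is polynomially too small, so a crude cumulant bound suffices. All the work at the level of constants is done by the side information.

A second difficulty is that a channel such as $Y=\sign(Z)$ leaves no Gaussian noise in the direction of $\bu$, while the usual cumulant method needs noise in every direction. We use only the noise orthogonal to $\bu$, and control the missing direction by applying the cumulant bound a second time.

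\paragraph{Binary sparse linear regression.} The statistical threshold was studied in \cite{GZ,RXZ}, and \cite{GZ} conjectured that efficient recovery requires about $(2k+\sigma^2)\ln n$ measurements. The closest earlier result is due to Bandeira et al.\ \cite{BEH}. For $k=n^\theta$ and $\sigma^2=o(k)$, they showed that thresholding recovers almost all of the support at $2k\ln(n/k)$. They also found the low-degree threshold for \emph{detection}, for degrees up to $o(k)$. Its constant tends to $2$ only as $\theta\to0$, and it is zero for $\theta\ge1/2$. Thus hardness of this detection problem cannot explain the recovery threshold at a fixed $\theta$. See \cite{AV} for further detection bounds. The reductions in \cite{GVV,KKMR} concern ill-conditioned designs or the regime in which the signal is not identifiable.

\paragraph{One bit compressed sensing and other channels.} Statistical limits for sparse signals and general channels appear in \cite{SC,LBM}. For $k$ proportional to $n$, Barbier et al.\ \cite{BKM} identified phases in which approximate message passing is suboptimal and which are conjectured to be hard. Takeuchi \cite{Tak} developed message passing and its state evolution for sublinear sparsity. These algorithmic thresholds describe a particular algorithm. Lower bounds for single-index models such as \cite{DPLB} address the polynomial order of the sample complexity. We know of no earlier low-degree lower bound that separates the computational and statistical thresholds of \bcs\ or \logreg.

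\paragraph{Low-degree estimation.} Bounding $\mmse$ by Jensen's inequality and cumulants is the method of Schramm and Wein \cite{SW22}. Sharp thresholds for planted matrix and graph models were obtained by Sohn and Wein \cite{SW25}. Conditioning is combined with cumulants in \cite{EGV,Li}, and the equivalence of message passing and low-degree polynomials for rank-one matrices is studied in \cite{MW,Li}. Our side information uses a mixture decomposition similar to the ``clones'' of \cite{FMT} in differential privacy.

\begin{remark}
Our lower bounds are theorems about a restricted class of estimators. They are evidence of computational hardness and do not prove it for all polynomial time algorithms. For example, lattice reduction solves \spl\ below $\mlin$ when the noise is exponentially small \cite{GKZ}. We know of no comparable algorithm for binary outputs. The word ``gap'' below always refers to the low-degree model.
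\end{remark}

\paragraph{Notation.} Put $\lambda=\ln(n/k)$ and $\nu=\min\{k,n/k\}$. We assume throughout that $\nu$ grows faster than every power of $\ln n$. Information is measured in nats. The support of $\bx$ is $S$, the $j$th column of $\bA$ is $\ba_j$, and its $i$th row is $\bA_i$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. Scalar functions act on vectors entrywise, and running times count an evaluation of such a function as one step. ``Whp'' means with probability tending to one.

\paragraph{Organization.} Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves the two sides of the threshold $\mlin$, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:proofs} contains the other proofs, and Appendix~\ref{app:compare} compares our bounds with \cite{MS}.

\section{Main results}\label{sec:main}
\subsection{Algorithm}
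In all three examples $\tau(y)$ is a positive multiple of $y$, so Algorithm~\ref{alg:1} is then the algorithm analyzed in \cite{MS}.

\begin{algorithm}[h]
\caption{Linear estimation}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input:} $\bA$, $\by$ and $k$
\STATE $l_j\gets\sum_{i=1}^m\tau(y_i)A_{ij}$ for $j=1,\dots,n$
\STATE \textbf{Return:} the indices of the $k$ largest $l_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity of Algorithm~\ref{alg:1}]\label{thm:alg}
Fix $\eps>0$. Suppose $\kappa$ is bounded away from zero and $m\ge(1+\eps)\mlin$. Then Algorithm~\ref{alg:1} misses $o(k)$ elements of $S$ whp. Moreover, $\mmse\to0$ for some $D=O(\ln n)$.
\end{theorem}

\subsection{Lower bounds on sample complexity}\label{sec:lower}
We state the lower bound for more general signals. Fix real \emph{amplitudes} $w_1,\dots,w_k$ with $\sum_bw_b^2=k$. Draw distinct positions $j_1,\dots,j_k$ uniformly, set $x_{j_b}=w_b$, and set all other entries of $\bx$ to zero. The binary case is $w_b\equiv1$, where we take $w_*=1$ below.

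\begin{theorem}[Low-degree lower bound for every channel]\label{thm:lower}
Fix $\eps\in(0,1)$ and let $\delta=\eps^2/800$. Suppose $\max_b|w_b|\le w_*=O(1)$, $m\le k\nu^\delta$, and
\[
m\kappa w_*^2\le(1-\eps)\,2k\ln(n/k).
\]
Then, for all large $n$, uniformly over the channel and the amplitudes,
\[
\mmse\ge1-\nu^{-\delta}\qquad\text{for every }D\le\nu^\delta .
\]
\end{theorem}

The condition $m\le k\nu^\delta$ is automatic when $\kappa$ is bounded away from zero. For $k=n^\theta$, the degree needed for estimation therefore drops from $n^{\Omega(1)}$ to $O(\ln n)$ as $m$ crosses $\mlin$.

\begin{corollary}[Thresholds of the three models]\label{cor:models}
Suppose $\sigma^2=O(k)$ and $\beta^{-2}=O(k)$. In the sense of Theorems~\ref{thm:alg} and~\ref{thm:lower}, the low-degree threshold for a binary signal is
\[
\begin{array}{ll}
2(k+\sigma^2)\ln(n/k)&\text{for \spl},\\[2pt]
\pi(k+\sigma^2)\ln(n/k)&\text{for \bcs},\\[2pt]
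2k\ln(n/k)\big/\big(\E[Z\tanh(\beta\sqrt kZ/2)]\big)^2&\text{for \logreg}.
\end{array}
\]
\end{corollary}

\subsection{The gap for exact recovery}\label{sec:exact}
In this subsection $\bx$ is binary and $k=n^{\theta+o(1)}$ with $\theta\in(0,1)$. We consider two kinds of channels.

A channel is \emph{smooth} if it does not depend on $n$, has $\kappa>0$, and has a density $e^{\ell(y,z)}$ with $\partial_z^2\ell$ and $\partial_z^3\ell$ bounded. We then write $I=I(Z;Y)$ for its mutual information and $J=\E[(\partial_z\ell(Y,Z))^2]$ for its Fisher information. After rescaling $Y$, the three examples are smooth when $\sigma^2/k$ or $\beta^2k$ is a positive constant.

A sequence of channels with outputs in $\{-1,1\}$ is \emph{nearly noiseless} if $\Prob(Y\ne\sign Z)\to0$. We then use the values $\kappa=2/\pi$, $I=\ln2$ and $J=\infty$ of the sign channel. In both cases, define
\[
\mloc=\frac{2k(\sqrt{\ln n}+\sqrt{\ln k})^2}{J},\qquad
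\minf=\max\Big\{\frac{k\ln(n/k)}{I},\ \mloc\Big\}.
\]

\begin{theorem}[Exact recovery]\label{thm:exact}
Fix $\eps\in(0,1)$, and let the channel be smooth or nearly noiseless.
\begin{enumerate}
\item[(a)] If $m\ge(1+\eps)\max\{\mlin,\mloc\}$, an algorithm with running time $O(mn\ln k)$ outputs $\bx$ whp.
\item[(b)] If $m\ge(1+\eps)\minf$, an exponential time algorithm outputs $\bx$ whp.
\item[(c)] If $m\le(1-\eps)\minf$, no algorithm outputs $\bx$ whp.
\end{enumerate}
\end{theorem}

The algorithm in (a) follows Algorithm~\ref{alg:1} with a few rounds of thresholding, in the spirit of \cite{NT,GaoZ}. Part (b) uses an information density argument as in \cite{SC}.

\begin{corollary}[When there is a gap]\label{cor:gap}\leavevmode
\begin{enumerate}
\item[(a)] Consider \bcs\ with $\sigma^2=o(k)$, or \logreg\ with $\beta^2k\to\infty$. For every $\theta$, the information theoretic threshold for exact recovery is $k\log_2(n/k)$. The low-degree threshold is $\pi k\ln(n/k)$, and above it exact recovery takes polynomial time.
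\item[(b)] For \spl\ with $\sigma^2=o(k)$, exact recovery takes polynomial time above the low-degree threshold $2k\ln(n/k)$.
\item[(c)] Every smooth channel satisfies $\kappa<2I\le J$. Let
\[
\theta_c=\Big(\frac{J-\kappa}{J+\kappa}\Big)^2\in(0,1).
\]
If $\theta<\theta_c$, then $\lim\mlin/\minf>1$. Between these two thresholds exact recovery is possible, but $\mmse\to1$ for $D=n^{\Omega(1)}$ as in Theorem~\ref{thm:lower}. If $\theta\ge\theta_c$, the threshold $\minf$ is attained in polynomial time.
\end{enumerate}
\end{corollary}

\subsection{Signals with arbitrary amplitudes}\label{sec:amp}
Fix a channel with $\kappa>0$. Suppose the empirical distribution of the amplitudes converges weakly to the law of a variable $X$ with $\E X^2=1$, and that $m/(k\lambda)\to\alpha\in(0,\infty)$. The energy carried by amplitudes above $t$ is $\rho(t)=\E[X^2\mathbf 1\{|X|>t\}]$. For $\rho\in[0,1)$, write $Z=\sqrt\rho\,V+\sqrt{1-\rho}\,U$ with independent standard Gaussians $V,U$. Define
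\[
\kappa(\rho)=\frac{\E\big[\E[U\mid Y,V]^2\big]}{1-\rho},\qquad
\mathcal E(\alpha)=\sup\big\{1-\rho(t):\ t>0,\ \rho(t)<1,\ \alpha t^2\kappa(\rho(t))<2\big\},
\]
with $\sup\emptyset=0$. Note that $\kappa(0)=\kappa$.

\begin{theorem}[Mean squared error]\label{thm:amp}\leavevmode
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $\delta>0$ such that $\mmse\ge\mathcal E(\alpha)-\eps$ for $D\le\nu^\delta$ and large $n$.
\item[(b)] For every $\eps>0$ and $0<\alpha'<\alpha$, an algorithm with running time $O(mn)$ outputs $\hat\bx$ with $\|\hat\bx-\bx\|^2/k\le\mathcal E(\alpha')+\eps$ whp.
\end{enumerate}
\end{theorem}

As $\mathcal E$ is monotone, the two bounds agree for all but countably many $\alpha$. The algorithm in (b) repeats linear estimation a bounded number of times, finding the larger entries first. Guarantees of this kind for message passing are given in \cite{Tak}; the new part is (a). As an example, noiseless linear measurements have $\kappa(\rho)=1/(1-\rho)$, so the error vanishes at
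\[
\alpha=\sup_{t>0}2t^{-2}\,\E[X^2\mathbf 1\{|X|\le t\}].
\]
This equals $2$ for binary signals and about $0.43$ for Gaussian amplitudes.

\section{Proofs}\label{sec:proofs}
We can write $\bA=\bz\bu^T+\bG(\bI-\bu\bu^T)$, where $\bG$ is a standard Gaussian matrix and $\bG$, $\bx$ and $(\bz,\by)$ are independent. Hence, for any vector $\bm\psi$ determined by $(\bz,\by)$,
\begin{equation}\label{eq:gauss}
\bA^T\bm\psi=\ip{\bz}{\bm\psi}\,\bu+\|\bm\psi\|\,(\bI-\bu\bu^T)\bg,
\end{equation}
where $\bg\sim\cN(0,\bI_n)$ is independent of $(\bx,\bz,\by)$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Normalize $l_j$ by $\|\bm\tau\|$, using a fixed unit vector in place of $\bm\tau/\|\bm\tau\|$ if $\bm\tau=0$. By \eqref{eq:gauss}, given $(\bx,\bz,\by)$ we have $l_j\sim\cN(0,1)$ off $S$ and $l_j\sim\cN(\mu,1-1/k)$ on $S$, where $\mu=\ip{\bz}{\bm\tau}/(\sqrt k\|\bm\tau\|)$. Since $\E[Z\tau(Y)]=\kappa$ and $\E[\tau(Y)^4]\le3$, Chebyshev's inequality gives $\mu=(1+o_P(1))\sqrt{m\kappa/k}$. Let $t=\sqrt{(2+\eps)\lambda}$. The expected number of $j\notin S$ with $l_j\ge t$ is at most $ne^{-t^2/2}=o(k)$. Since $\mu-t\to\infty$ in probability, the expected number of $j\in S$ with $l_j<t$ is also $o(k)$. This proves the first claim.

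For the second claim, discard rows so that $m=O(k\lambda)$. Fix $\varrho\in(0,1)$ with $\varrho^2(2+2\eps)>2+\eps$, and let $h(s)=\Prob(\varrho s+\sqrt{1-\varrho^2}Z\ge t)$. Then $\E h(Z)^2\le\Prob(Z\ge t)=o(k/n)$, and $h(l_j)\to1$ in probability for $j\in S$. So the estimator $h(l_j)/\sqrt k$ has error $o(1)$.

Let $h_D$ be the Hermite expansion of $h$ up to degree $D$. Fix $r>2$ with $\varrho\sqrt{r-1}<1$. Gaussian hypercontractivity bounds the $L^r(\cN(0,1))$ norm of $h-h_D$ by $(\varrho\sqrt{r-1})^D$. The density of $\cN(\mu,1-1/k)$ relative to $\cN(0,1)$ has $L^{r/(r-2)}$ norm at most $Ce^{C\mu^2}$, and $\E e^{C\mu^2}\le\E e^{C\|\bz\|^2/k}=n^{O(1)}$. By H\"older's inequality, taking $D$ to be a large multiple of $\ln n$ gives $\E(h-h_D)(l_j)^2\le n^{-2}$ for every $j$. Thus $F_j=h_D(l_j)/\sqrt k$ has error $o(1)$.
\end{proof}

For the lower bound, we first treat a model in which the signal does not affect the mean of the data.

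\begin{lemma}[Centered model]\label{lem:centered}
Let $C_1,\dots,C_k$ partition $\{1,\dots,N\}$ into nonempty blocks with $\frac1k\sum_b|C_b|^{-1}\le q$, where $1/k\le q\le1$. Take the following to be independent:
\begin{itemize}
\item indices $j_b$ uniform on $C_b$, which define the unit vector $\bu=k^{-1/2}\sum_bw_b\be_{j_b}$, where $|w_b|\le w_*$;
\item mean zero variables $\xi_1,\dots,\xi_m$ with $\E e^{|\xi_i|/L}\le3/2$, where $L\ge2$;
\item a matrix $\bG\in\R^{m\times N}$ with iid $\cN(0,\Gamma)$ columns, where $\gamma\bI\preceq\Gamma\preceq\bI$ and $\gamma>0$.
\end{itemize}
Let $\bB=\bm\xi\bu^T+\bG(\bI-\bu\bu^T)$. For $D\ge1$, put
\[
\eta=6Lw_*D^{3/2}\big(q\max\{1,m/k\}\big)^{1/4},\qquad\omega=\sqrt{D/\gamma}.
\]
If $\eta\omega\le1/3$, then every polynomial map $F$ of degree at most $D$ has $\E\|F(\bB)-\bu\|^2\ge1-9\eta^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: an expansion.} For a function $h$ of $\bu$ and $\Lambda\in\R^{m\times N}$ near zero, let $M_h(\Lambda)=\E[h(\bu)e^{\ip{\Lambda}{\bB}}]$ and $R_h=M_h/M_1$. For a polynomial $f$, Taylor's formula gives $\E[h(\bu)f(\bB)]=(M_h(\partial)f)(0)$. As $M_h=M_1R_h$, we obtain
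\begin{equation}\label{eq:expand}
\E[h(\bu)f(\bB)]=\E\big[(R_h(\partial)f)(\bB)\big].
\end{equation}
Let $K_i$ be the cumulant generating function of $\xi_i$. Then
\[
\E[e^{\ip{\Lambda}{\bB}}\mid\bu]=\exp\Big(\tfrac12\operatorname{tr}(\Lambda^T\Gamma\Lambda)+\Psi(\Lambda\bu)\Big),\qquad
\Psi(\bv)=\sum_{i=1}^mK_i(v_i)-\tfrac12\bv^T\Gamma\bv .
\]
The trace term cancels in $R_h$. Writing $\cum$ for joint cumulants over $\bu$,
\begin{equation}\label{eq:R}
R_h(\Lambda)=\frac{\E[he^{\Psi(\Lambda\bu)}]}{\E[e^{\Psi(\Lambda\bu)}]}
=\sum_{r\ge0}\frac1{r!}\cum\big(h,\underbrace{\Psi(\Lambda\bu),\dots,\Psi(\Lambda\bu)}_{r}\big).
\end{equation}
Because $\bm\xi$ has mean zero, $\Psi$ has no linear term: $\Psi(\bv)=\sum_{l\ge2}\ip{P_l}{\bv^{\otimes l}}$. For complex $|\zeta|\le1/L$ we have $|\E e^{\zeta\xi_i}-1|\le1/2$, so $|K_i(\zeta)|\le\ln2$. By Cauchy's estimate, the $l$th Taylor coefficient of $K_i$ is at most $L^l\ln2$ in absolute value. Therefore
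\begin{equation}\label{eq:P}
\|P_l\|\le\sqrt m\,(L^l\ln2+\tfrac12)\le\sqrt m\,L^l .
\end{equation}
Now take $h=\bu^{\otimes s}$ with $s\ge1$. By \eqref{eq:R}, the degree $d$ part of $R_h$ is the contraction of $\Lambda^{\otimes d}$ with the tensor
\begin{equation}\label{eq:T}
T_{s,d}=\sum_{r\ge0}\frac1{r!}\sum_{\substack{l_1+\dots+l_r=d\\ l_1,\dots,l_r\ge2}}
P_{l_1}\otimes\dots\otimes P_{l_r}\otimes\cum(\bu^{\otimes s},\bu^{\otimes l_1},\dots,\bu^{\otimes l_r}).
\end{equation}
Here $P_{l_a}$ is contracted with the row indices of $l_a$ copies of $\Lambda$, and $\bu^{\otimes l_a}$ with their column indices.

\emph{Step 2: the tensors are small.} We claim that
\begin{equation}\label{eq:Tbound}
\|T_{s,d}\|\le\eta^{s+d}\qquad\text{whenever }s\ge1\text{ and }p:=s+d\le2D .
\end{equation}
Fix one cumulant tensor $K$ in \eqref{eq:T}. It has $p$ slots, divided into $r+1$ groups, and $r\le d/2$. Substitute $\bu=k^{-1/2}\sum_bw_b\be_{j_b}$ in every slot. This writes $K$ as a sum over maps $\varphi$ from slots to blocks. The term for $\varphi$ is a scalar of size at most $(w_*/\sqrt k)^p$ times the cumulant $K_\varphi$ of the corresponding products of the $\be_{j_b}$. Different maps give tensors with disjoint supports, so
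\[
\|K\|^2\le(w_*^2/k)^p\sum_\varphi\|K_\varphi\|^2 .
\]
Form the bipartite multigraph between the $r+1$ groups and the blocks in the image of $\varphi$, with one edge for each slot. If it is disconnected, the groups split into two independent families and $K_\varphi=0$. If it is connected, it has at most $p+1$ vertices, so $|\operatorname{im}\varphi|\le p-r$.

The moment-cumulant formula writes $K_\varphi$ as a combination of tensor products of moments. The absolute values of its coefficients sum to at most $(r+1)^{r+1}\le p^p$. The blocks are independent, and $\|\E\,\be_{j_b}^{\otimes l}\|=|C_b|^{-1/2}\le1$ for every $l\ge1$. Each block of $\operatorname{im}\varphi$ occurs in each product, so
\[
\|K_\varphi\|^2\le p^{2p}\prod_{b\in\operatorname{im}\varphi}|C_b|^{-1}.
\]
A map $\varphi$ is specified by one of at most $p^p$ partitions of the slots and a block for each class. Summing over the block of one class contributes at most $kq$, and $kq\ge1$. Hence
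\[
\|K\|^2\le(w_*^2/k)^p\,p^{3p}\,(kq)^{p-r}=w_*^{2p}p^{3p}k^{-r}q^{p-r}.
\]
By \eqref{eq:P} and $r\le p/2$, each term of \eqref{eq:T} has squared norm at most
\[
(L^2w_*^2p^3)^p\,(m/k)^rq^{p-r}\le\Big(8L^2w_*^2D^3\sqrt{q\max\{1,m/k\}}\Big)^p .
\]
There are at most $2^p$ terms and $2\sqrt8<6$, which proves \eqref{eq:Tbound}.

\emph{Step 3: expected derivatives.} Let $\|F\|_2^2=\E\|F(\bB)\|^2$ and $a_j=\|\E\nabla^jF(\bB)\|$, so that $a_j=0$ for $j>D$. We claim that
\begin{equation}\label{eq:deriv}
a_j\le2\omega^j\|F\|_2 .
\end{equation}
Let $Q$ be the projection $\Lambda\mapsto\Lambda\bu\bu^T$. Given $(\bu,\bm\xi)$, we have $\bB=\bm\xi\bu^T+\Gamma^{1/2}\bG_0(\bI-\bu\bu^T)$ with $\bG_0$ standard Gaussian. A polynomial $f$ of $\bG_0$ satisfies $\sum_j\|\E\nabla^jf\|^2/j!=\E\|f\|^2$, by its Hermite expansion. Apply this conditionally, and use the chain rule, $\Gamma\succeq\gamma\bI$ and Jensen's inequality. For $j\le D$ this gives
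\[
\big\|\E\big[(\mathrm{Id}-Q)^{\otimes j}\nabla^jF(\bB)\big]\big\|\le\sqrt{j!}\,\gamma^{-j/2}\|F\|_2\le\omega^j\|F\|_2 .
\]
Expand $(\mathrm{Id}-Q)^{\otimes j}$. The term without $Q$ is $\E\nabla^jF(\bB)$. Each of the $\binom js\le D^s$ terms with $s\ge1$ copies of $Q$ is the expectation of a contraction of $\bu^{\otimes2s}$ with $\nabla^jF(\bB)$. By \eqref{eq:expand}, it is a sum over $0\le d\le D-j$ of contractions of $T_{2s,d}$ with $\E\nabla^{j+d}F(\bB)$. A contraction of two tensors has norm at most the product of their norms. Since $2s+d\le2D$, the bound \eqref{eq:Tbound} applies and gives
\[
a_j\le\omega^j\|F\|_2+\sum_{s\ge1}(D\eta^2)^s\sum_{d\ge0}\eta^da_{j+d}.
\]
Put $a=\max_ja_j/\omega^j$, which is finite. As $\eta\omega\le1/3$ and $D\eta^2\le1/9$, we get $a\le\|F\|_2+\frac18\cdot\frac32a$. This proves \eqref{eq:deriv}.

\emph{Step 4: conclusion.} By \eqref{eq:expand}, \eqref{eq:Tbound} and \eqref{eq:deriv},
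\[
|\E\ip{F(\bB)}{\bu}|\le\sum_{d=0}^D\|T_{1,d}\|\,a_d\le2\eta\|F\|_2\sum_{d\ge0}(\eta\omega)^d\le3\eta\|F\|_2 .
\]
Thus $\E\|F(\bB)-\bu\|^2\ge1-6\eta\|F\|_2+\|F\|_2^2\ge1-9\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct side information given which the data follow the centered model exactly. Let $\gamma=\eps/4$.

\emph{Step 1: conditioning on the outputs.} Given $\by$, we have $\bz=\bm\tau+\bm\xi$, where the $\xi_i$ are independent with mean zero. Call $\by$ \emph{good} if
\[
\|\bm\tau\|^2\le m\kappa+k\qquad\text{and}\qquad\E[e^{|z_i|}\mid y_i]\le n^2\text{ for all }i .
\]
We have $\E\tau(Y)^4\le3$, $\E e^{|Z|}\le3$ and $m\le n$. By the inequalities of Chebyshev and Markov, $\by$ is good except with probability $3m/k^2+3m/n^2\le3\nu^{\delta-1}+3/n$. Fix a good $\by$ and condition on it. Jensen's inequality gives $|\tau_i|\le2\ln n$, so $\E e^{|\xi_i|}\le n^4$. With $L=10\ln n$ it then gives $\E e^{|\xi_i|/L}\le e^{0.4}<3/2$.

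\emph{Step 2: the support columns.} Let $\be$ be a unit vector with $\bm\tau=\|\bm\tau\|\be$. Put $\Gamma=\bI-(1-\gamma)\be\be^T$ and $\bv=(w_1,\dots,w_k)/\sqrt k$. A standard Gaussian $m\times k$ matrix can be written as $\bG'+\sqrt{1-\gamma}\,\be\bg^T$, where $\bG'$ has iid $\cN(0,\Gamma)$ columns and $\bg\sim\cN(0,\bI_k)$ is independent of $\bG'$. The support columns can therefore be generated as
\begin{equation}\label{eq:support}
[\ba_{j_1},\dots,\ba_{j_k}]=\be\,\mathbf t^T+\bm\xi\bv^T+\bG'(\bI-\bv\bv^T),\qquad
\mathbf t=\|\bm\tau\|\bv+\sqrt{1-\gamma}\,(\bI-\bv\bv^T)\bg .
\end{equation}
Here $\bm\xi$, $\bG'$, $\bg$ and the positions $(j_b)$ are independent.

Call $b$ \emph{typical} if $t_b^2\le2(1-\eps/2)\lambda$. The variable $t_b$ is Gaussian, with variance at most $1$ and squared mean at most $2(1-\eps)\lambda+w_*^2$. Since $\sqrt{1-\eps/2}-\sqrt{1-\eps}>\eps/4$, for large $n$ we have
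\begin{equation}\label{eq:atyp}
\Prob(b\text{ is not typical})\le2e^{-\eps^2\lambda/16}.
\end{equation}

\emph{Step 3: the other columns.} The density of $\cN(t\be,\Gamma)$ relative to $\cN(0,\bI)$, at a point with coordinate $s$ along $\be$, is
\[
\gamma^{-1/2}\exp\Big(\frac{s^2}2-\frac{(s-t)^2}{2\gamma}\Big)\le\gamma^{-1/2}\exp\Big(\frac{t^2}{2(1-\gamma)}\Big).
\]
For $t=t_b$ with $b$ typical, this is at most $\gamma^{-1/2}(n/k)^{1-\gamma}$, because $1-\eps/2\le(1-\gamma)^2$. Put $\chi=\sqrt\gamma\,(n/k)^{\gamma-1}/k$. It follows that
\begin{equation}\label{eq:mixture}
\cN(0,\bI)=\sum_{b\text{ typical}}\chi\,\cN(t_b\be,\Gamma)+\mu_0
\end{equation}
for a nonnegative measure $\mu_0$ determined by $(\by,\bg)$.

Generate the remaining $n-k$ columns independently from the mixture \eqref{eq:mixture}. Mark each one with the index $b$ of the component it came from, or with $0$ if it came from $\mu_0$. Give column $j_b$ the mark $b$. This construction does not change the joint law of $(\bx,\bA,\by)$. Let $C_b$ be the set of columns marked $b$, and let $C=C_1\cup\dots\cup C_k$. The side information $\mathcal H$ consists of $\by$, $\bg$, all the marks, and the entries of the columns marked $0$.

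\emph{Step 4: the conditional law.} Given $(\by,\bg)$, the likelihood of the marks and of the columns marked $0$ is the same for every $(j_1,\dots,j_k)\in C_1\times\dots\times C_k$. It does not involve $\bm\xi$ or $\bG'$. Hence, given $\mathcal H$, the $j_b$ are independent and uniform on their blocks, and they are independent of $(\bm\xi,\bG')$, whose law is unchanged.

Let $\bB$ be the matrix of the columns in $C$, with $t_b\be$ subtracted from each column of $C_b$. By \eqref{eq:support} and \eqref{eq:mixture}, its conditional law jointly with $\bu$ is that of Lemma~\ref{lem:centered}. Also, given $\mathcal H$, a degree-$D$ estimator is a polynomial of degree at most $D$ in $\bB$.

\emph{Step 5: most blocks are large.} If $b$ is not typical then $|C_b|=1$. If it is typical, then $|C_b|-1$ is binomial with parameters $n-k$ and $\chi$, so $\E|C_b|^{-1}\le1/((n-k+1)\chi)$. Together with \eqref{eq:atyp}, this gives for large $n$
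\[
\E\Big[\frac1k\sum_b|C_b|^{-1}\Big]\le2\nu^{-\eps^2/16}+2\gamma^{-1/2}\nu^{-\gamma}\le\nu^{-40\delta}.
\]
So the block condition of Lemma~\ref{lem:centered} holds with $q=\nu^{-20\delta}\ge1/k$, except with probability $\nu^{-20\delta}$. Take $D=\lfloor\nu^\delta\rfloor$. Since $m/k\le\nu^\delta$ and $L=\nu^{o(1)}$, we have $\eta\le\nu^{-3\delta}$ and $\eta\omega\le1/3$ for large $n$. Apply the lemma to the coordinates of $F$ in $C$ and average over $\mathcal H$:
\[
\mmse\ge(1-9\nu^{-6\delta})\big(1-3\nu^{\delta-1}-3/n-\nu^{-20\delta}\big)\ge1-\nu^{-\delta}.\qedhere
\]
\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}
With Gaussian measurements of a sparse binary vector, exhaustive search can use $I(Z;Y)$ nats per measurement. Low-degree estimators can use only $\kappa/2$, and linear estimation already achieves this. For the sign channel the two rates are $\ln2$ and $1/\pi$.

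Several questions remain. We expect Theorem~\ref{thm:lower} to hold up to degree $k^{1-o(1)}$, but the factor $p^{3p}$ in Lemma~\ref{lem:centered} limits our proof to a small power. It would be valuable to derive the constant $\pi$ for all polynomial time algorithms from a standard average-case assumption. Finally, our blocks cease to be large when $k$ is proportional to $n$, so the hard phases predicted in \cite{BKM} need a different argument.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Missing proofs from Section~\ref{sec:lower}}
\begin{proof}[Proof of Corollary~\ref{cor:models}]
For \spl, Gaussian conditioning gives $\kappa=k/(k+\sigma^2)$. For the two binary channels, symmetry gives $\tau(y)=y\,\E[ZY]$, so $\kappa=(\E[ZY])^2$. This expectation is $\sqrt{2k/(\pi(k+\sigma^2))}$ for \bcs\ and $\E[Z\tanh(\beta\sqrt kZ/2)]$ for \logreg. In each case $\kappa$ is bounded away from zero.
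\end{proof}

\subsection{Missing proofs from Section~\ref{sec:exact}}
For a smooth channel, $|\partial_z^2\ell|\le C$ implies $\E[e^{h\partial_z\ell}\mid Z]\le e^{Ch^2/2}$ for all real $h$, since the density at $Z+h$ integrates to one. This justifies differentiating under the integral sign. In particular, $\E[\partial_z\ell\mid Z]=0$ and $J=-\E[\partial_z^2\ell]<\infty$. For a nearly noiseless channel, the law of $(Z,Y)$ converges in total variation to that of $(Z,\sign Z)$. In that case we choose all test functions and constants for the sign channel, which changes their expectations by $o(1)$.

\begin{lemma}[Removing the remaining errors]\label{lem:clean}
In the setting of Theorem~\ref{thm:exact}, suppose $m\ge(1+\eps)\mloc$ and $m=\Omega(k\ln n)$. There are a constant $c_0>0$ and an $O(mn\ln k)$ time procedure which whp maps every binary vector within Hamming distance $c_0k$ of $\bx$ to $\bx$.
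\end{lemma}

\begin{proof}
Consider functions $\psi(y,z)$ that are bounded and have two bounded derivatives in $z$. We can choose one with $\E[Z\psi-\partial_z\psi]=1$ and with $\E\psi^2$ arbitrarily close to $1/J$. For a smooth channel, Gaussian integration by parts gives $\E[Z\psi-\partial_z\psi]=\E[\psi\,\partial_z\ell]$, so it suffices to approximate $\partial_z\ell/J$ in $L^2$ and rescale. For the sign channel, take $\psi=y\,h(z)$, where $h$ is a narrow smooth bump of height $h(0)=\sqrt{\pi/2}$.

Put $s^2=k\,\E\psi^2/m$. We may thus assume that $s(\sqrt{2\ln n}+\sqrt{2\ln k})\le1-4c$ for a constant $c>0$. Let $d=-\E\,\partial_z\psi$ and $t=s\sqrt{2\ln n}+2c$, and define
\[
H(\bx')=d\,\bx'+\frac{\sqrt k}m\bA^T\psi\big(\by,\bA\bx'/\sqrt k\big).
\]
One round of the procedure replaces $\bx'$ by the indicator vector of $\{j:H(\bx')_j>t\}$. By \eqref{eq:gauss},
\[
H(\bx)=(1+o_P(1))\,\bx+(1+o_P(1))\,s\,(\bI-\bu\bu^T)\bg .
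\]
By Gaussian tail bounds, whp $H(\bx)_j\le t-c$ for all $j\notin S$ and $H(\bx)_j\ge t+c$ for all $j\in S$.

Fix $1\le r\le c_0k$ and vectors $\mathbf f,\bv\in\{-1,0,1\}^n$ with at most $r$ nonzero entries each. Then $\ip{\bv}{H(\bx+\mathbf f)-H(\bx)}=d\ip{\bv}{\mathbf f}+\frac1m\sum_iX_i$, where
\[
X_i=\sqrt k\,\ip{\bA_i}{\bv}\Big(\psi\big(y_i,z_i+\ip{\bA_i}{\mathbf f}/\sqrt k\big)-\psi(y_i,z_i)\Big).
\]
Given $\bx$, the $X_i$ are iid with subexponential norm $O(r)$. Moreover,
\[
\E[\ip{\bA_i}{\bv}\ip{\bA_i}{\mathbf f}\mid z_i,y_i]=\ip{\bv}{\mathbf f}+(z_i^2-1)\ip{\bu}{\bv}\ip{\bu}{\mathbf f},
\]
and $|\ip{\bu}{\bv}\ip{\bu}{\mathbf f}|\le r^2/k$. Taylor's formula now gives $\E X_i=-d\ip{\bv}{\mathbf f}+O(r\sqrt{c_0})+o(r)$. For small $c_0$, Bernstein's inequality shows that
\begin{equation}\label{eq:contract}
\ip{\bv}{H(\bx+\mathbf f)-H(\bx)}<cr/2
\end{equation}
fails with probability at most $2e^{-c_1m}$, where $c_1>0$ does not depend on $c_0$. There are at most $k(2n+1)^{2c_0k}$ triples $(r,\mathbf f,\bv)$. For small $c_0$, \eqref{eq:contract} therefore holds whp for all of them.

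Suppose $\bx'=\bx+\mathbf f$ has $r\ge1$ errors. At every error of the next iterate, $H(\bx')$ and $H(\bx)$ differ by at least $c$. If there were $\lceil r/2\rceil$ such coordinates, their signs would give a vector $\bv$ violating \eqref{eq:contract}. So each round halves the number of errors, and $\bx$ is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (a) follows from Theorem~\ref{thm:alg} and Lemma~\ref{lem:clean}.

(b) By Lemma~\ref{lem:clean}, it suffices to find a $k$-set that misses at most $c_0k/2$ elements of $S$. Fix a small $\zeta>0$. By the Donsker--Varadhan formula there is a bounded function $h(y,z)$ with $\E h(Y,Z)\ge I-\zeta$ for large $n$, and with $\E e^{h(y,Z')}=1$ for every $y$. Output the $k$-sparse binary $\bx'$ that maximizes $\sum_ih(y_i,\ip{\bA_i}{\bx'}/\sqrt k)$. The score of $\bx$ is at least $m(I-2\zeta)$ whp.

For $T\subseteq S$, define
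\[
h_{T,i}=\ln\E_{Z'}\exp h\Big(y_i,\ k^{-1/2}\Big(\sum_{j\in T}A_{ij}+\sqrt{k-|T|}\,Z'\Big)\Big).
\]
The Donsker--Varadhan inequality gives $\E h_{T,i}\le I((A_{ij})_{j\in T};y_i)$. This information is at most $|T|I/k$: the entries are independent and play symmetric roles, so the terms in its chain rule are nondecreasing. By Hoeffding's inequality and $2^k=e^{o(m)}$, whp $\sum_ih_{T,i}\le m(|T|I/k+\zeta)$ for all $T$.

Condition on $\by$ and on the support columns, and assume these events. Consider a competitor whose support meets $S$ in $T$, and let $r=k-|T|$. By Markov's inequality, its score reaches $m(I-2\zeta)$ with probability at most $\exp(-m(rI/k-3\zeta))$. For a given $r$ there are at most $2^k\binom nr\le\exp(r\lambda+2k)$ competitors. For small $\zeta$, the sum of these bounds over $r\ge c_0k/2$ tends to zero.

(c) If $m\le(1-\eps)k\lambda/I$, the claim follows from Fano's inequality, since $I(\bx;\by\mid\bA)\le mI$ and $\ln\binom nk\ge k\lambda$. It remains to treat a smooth channel with $m\le(1-\eps)\mloc$. Extra rows only help, so take $m=\lfloor(1-\eps)\mloc\rfloor$.

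Let $\psi_i=\partial_z\ell(y_i,z_i)$. Exchanging $j\in S$ with $j'\notin S$ changes $z_i$ by $\Delta_i=(A_{ij'}-A_{ij})/\sqrt k$. It changes the log-likelihood by
\[
\sum_i\psi_i\Delta_i+\frac12\sum_i\partial_z^2\ell(y_i,z_i)\Delta_i^2+O\Big(\sum_i|\Delta_i|^3\Big).
\]
Whp, uniformly in $(j,j')$, the last term is $O(m(\ln n/k)^{3/2})=o(1)$, and by Bernstein's inequality the middle term is $-(1+o(1))mJ/k$. We have $\ip{\bz}{\bm\psi}=O_P(\sqrt m)$ and $\|\bm\psi\|^2=(1+o_P(1))mJ$. By \eqref{eq:gauss}, the maximum of the first term over $(j,j')$ is therefore
\[
(1+o_P(1))\sqrt{mJ/k}\,\big(\sqrt{2\ln n}+\sqrt{2\ln k}\big)=(1+o_P(1))\frac{mJ}{k\sqrt{1-\eps}} .
\]
So some exchange increases the likelihood whp. Maximum likelihood is optimal under the uniform prior, and hence every decoder fails whp.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The channels in (a) are nearly noiseless, so Theorems~\ref{thm:alg}, \ref{thm:lower} and~\ref{thm:exact} apply. For (b), run Algorithm~\ref{alg:1} on $\by$ and then apply Lemma~\ref{lem:clean} to $\sign(\by)$.

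For (c), note that $\E\operatorname{Var}(Z\mid Y)=1-\kappa$. The Gaussian maximum entropy bound and Jensen's inequality give $I\ge-\frac12\ln(1-\kappa)>\kappa/2$. The Gaussian logarithmic Sobolev inequality, applied to the law of $Z$ given $Y$, gives $I\le J/2$. Thus $\mlin$ exceeds $k\lambda/I$ by a constant factor. Finally,
\[
\frac{\mlin}{\mloc}\to\frac{J(1-\sqrt\theta)}{\kappa(1+\sqrt\theta)},
\]
which exceeds $1$ exactly when $\theta<\theta_c$.
\end{proof}

\subsection{Missing proofs from Section~\ref{sec:amp}}
\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Let $\bx^{>t}$ keep the entries of $\bx$ larger than $t$ in absolute value. Call $t$ \emph{regular} if $\Prob(|X|=t)=0$. For regular $t$ we have $\rho_n:=\|\bx^{>t}\|^2/k\to\rho(t)$.

The function $\kappa(\rho)$ is continuous on $[0,1)$. Indeed, $(1-\rho)\kappa(\rho)=1-\E\operatorname{Var}(Z\mid Y,V)/(1-\rho)$, and $V$ is an observation of $Z$ in Gaussian noise at signal-to-noise ratio $\rho/(1-\rho)$. For an input of finite variance, the minimum mean squared error is continuous in this ratio on $[0,\infty)$ \cite{GWSV}. Apply this given $Y$ and use dominated convergence.

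(a) Take $t$ in the set that defines $\mathcal E(\alpha)$. Since $\rho(\cdot)$ is right-continuous, we may increase $t$ slightly and assume it is regular. Condition on the positions of the amplitudes above $t$, and append the entries of those columns in row $i$ to the output $y_i$.

The other $n'\ge n-k$ columns form a new instance. Its amplitudes are $w_b\mathbf 1\{|w_b|\le t\}/\sqrt{1-\rho_n}$, so we may take $w_*^2=t^2/(1-\rho_n)$. Its channel has input $U$, and its parameter \eqref{eq:kappa} is $(1-\rho_n)\kappa(\rho_n)$. Since $\alpha t^2\kappa(\rho(t))<2$, Theorem~\ref{thm:lower} applies. A degree-$D$ estimator is still one for the new instance. Its error on these $n'$ coordinates is therefore at least $1-\rho(t)-o(1)$ for $D\le\nu^\delta$ and a suitable $\delta>0$. Choosing $t$ to nearly attain the supremum proves (a).

(b) Say that a level $t\in(0,\infty]$ is \emph{reached} if we can compute, in time $O(mn)$, a vector $\hat\bx$ that is $2k$-sparse whp and has $\|\hat\bx-\bx^{>t}\|^2=o_P(k)$. The level $\infty$ is reached by $\hat\bx=0$. We claim that if $t,t'$ are regular, $t$ is reached, $\rho=\rho(t)<1$ and $\alpha t'^2\kappa(\rho)>2$, then $t'$ is reached.

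The claim implies (b). Since $\kappa>0$, it shows that some finite regular level is reached. If such a level $t$ has $1-\rho(t)>\mathcal E(\alpha')$, then $\alpha't^2\kappa(\rho(t))\ge2$, so a regular level $t'\le(\alpha'/\alpha)^{1/4}t$ is reached. As $1-\rho(t)\le t^2$, after boundedly many steps we have $1-\rho(t)\le\mathcal E(\alpha')+\eps/2$.

To prove the claim, approximate $\E[U\mid Y,V]$ in $L^2$ by a bounded function $\psi(Y,V)$ that is uniformly Lipschitz in $V$. Rescale it so that $\E[U\psi]=\sqrt{1-\rho}$. Then $\E\psi^2$ is as close to $1/\kappa(\rho)$ as we wish, so we may assume $\alpha(t'-2c)^2>2\E\psi^2$ for a constant $0<c<t'/2$. Define
\[
H(\bx')=\Big(1-\frac{\E[V\psi]}{\sqrt\rho}\Big)\bx'+\frac{\sqrt k}m\bA^T\psi\big(\by,\bA\bx'/\sqrt{\rho k}\big).
\]
If $\rho=0$, take $t=\infty$, let $\psi$ depend on $y$ only, and omit the first term. Decompose $\bA$ as in \eqref{eq:gauss}, now along the two orthogonal directions $\bx^{>t}$ and $\bx-\bx^{>t}$. The law of large numbers gives
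\[
\|H(\bx^{>t})-\bx-s\bg\|^2=o_P(k),\qquad s^2=(1+o_P(1))\frac{\E\psi^2}{\alpha\lambda},
\]
with $\bg$ standard Gaussian.

Since $m=\Theta(k\lambda)$, Gaussian concentration and a union bound show that whp every set of $3k$ columns of $\bA$ has operator norm $O(\sqrt m)$. Apply this twice, together with the Lipschitz property. On any $3k$ coordinates, $H(\hat\bx)-H(\bx^{>t})$ then has norm $O(\|\hat\bx-\bx^{>t}\|)$. Thus
\[
H(\hat\bx)=\bx+s\bg+\bm\Delta,\qquad\max_{|T|\le3k}\|\bm\Delta_T\|^2=o_P(k).
\]
In particular, only $o_P(k)$ coordinates have $|\Delta_j|>c$. By the choice of $c$ and the Gaussian tail bound, the sum of $1+s^2g_j^2$ over the coordinates with $s|g_j|>t'-c$ is $o_P(k)$.

Now keep the entries of $H(\hat\bx)$ that exceed $t'$ in absolute value. Off the support, the kept entries have number and total energy $o_P(k)$. On the support, $H(\hat\bx)$ is within squared distance $o_P(k)$ of $\bx$, because $s\to0$. Since $t'$ is regular, the thresholding decisions for $H(\hat\bx)$ and $\bx$ differ on only $o_P(k)$ support coordinates. The error at each of these is at most $t'+|H(\hat\bx)_j-x_j|$. Hence $t'$ is reached.
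\end{proof}

\section{Comparison with \cite{MS}}\label{app:compare}
The results of \cite{MS} are stated up to constant factors, and they are consistent with Corollary~\ref{cor:gap}. Two further constants can be read off from our analysis.

First, \cite{MS} uses Algorithm~\ref{alg:1} alone for exact recovery. By \eqref{eq:gauss}, its threshold for that task is $2k(\sqrt{\ln n}+\sqrt{\ln k})^2/\kappa$. At low noise, the extra rounds of Lemma~\ref{lem:clean} save a factor of $(1+\sqrt\theta)/(1-\sqrt\theta)$. Theorem~\ref{thm:lower} shows that low-degree methods can save nothing more.

Second, \cite{MS} observes that keeping only the signs in \spl\ costs the linear estimator at most a constant factor. By Corollary~\ref{cor:models}, the cost for the best low-degree estimator is exactly $\pi/2$ at every noise level $\sigma^2=O(k)$.

\end{document}
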